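\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dbf}{\mathbf{d}}

\title{Pinsker's constant for shrink-then-average wavelet estimation
under unknown heteroscedastic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A baseline signal is to be estimated from $N$ noisy curves, under the constraint that each curve is processed separately and the results are averaged. The variances of the wavelet coefficients are unknown and only bounded from above. We determine the asymptotic minimax risk of this strategy, constant included, over Besov classes with $p<2$ and $q\ge p$, when arbitrary processing of each curve is allowed. The optimal shrinkage function is $\sign(x)(|x|-\kappa|x|^{p/2})_+$, and it is asymptotically unique among coordinatewise rules. For $q=p$ and power weights the risk is given by Pinsker's formula, in which the smoothness $s$ is replaced by $ps'/2$, $s'=s+1/2-1/p$, and the variance of the noise by its absolute moment of order $2s/s'$. This holds for every symmetric noise law having that moment, and the moment is necessary. For Gaussian noise we also compute the exact loss incurred by soft, hard and SCAD thresholding, and we show that linear filters become optimal past a critical number of curves.
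\end{abstract}

\noindent{\bf keywords.-} replicated curves; heteroscedasticity; Besov class; exact minimax constant; Pinsker filter; one-shot averaging.

\section{Introduction}

In mass spectrometry, spectra are often denoised one at a time during preprocessing \citep{Co05}. An alternative is to denoise their mean \citep{Mo05}. \citet{AS05} call these strategies \emph{shrink then average} and \emph{average then shrink}. \citet{GLP15} study the second one for $N$ curves observed at $M$ points, with a baseline in a Besov class and with a different variance for each wavelet coefficient. Up to logarithmic factors, the squared risk it can reach is $(MN)^{-2s/(2s+1)}+M^{-2s'}$, where $s'=s+1/2-1/p$ when $p<2$. They describe the first strategy as inferior and do not analyse it.

Yet the first strategy is the one in force whenever the final step is a plain average of separately processed curves. We therefore ask: \emph{if the curves must be shrunk before they are averaged, which shrinkage is best, and what exactly is its risk?} The question is of interest for $p<2$, where good estimators are nonlinear and do not commute with averaging.

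One would not expect an explicit answer. The formula of \citet{Pi80} concerns $p=2$, as do its extensions to heteroscedastic regression such as \citet{GP10}. For $p<2$, the exact constant of \citet{DJ98} is the value of a minimax Bayes problem for which, to our knowledge, no closed form is available. We show that the problem becomes solvable when the shrink-then-average constraint is combined with the assumption of \citet{GLP15} that the variances are merely bounded, say by $\sigma^2$. For a ball of radius $L$ in $B^s_{p,p}$ and $1\ll N\ll M^{1/(2s')}$, the minimax squared risk is equivalent to
\begin{equation}\label{Q}
Q_{N,M}=C_{\rm P}\Big(\frac{ps'}2\Big)\,L^{\frac2{2s+1}}
\Big(\frac{\sigma^2}{M}\Big)^{\frac{2s}{2s+1}}
\Big(\frac{\E|\xi|^{2s/s'}}{N}\Big)^{\frac{2s'}{2s+1}},
\end{equation}
where $\xi$ is the standardized noise and
\[
C_{\rm P}(\alpha)=(2\alpha+1)^{\frac1{2\alpha+1}}\Big(\frac{\alpha}{\alpha+1}\Big)^{\frac{2\alpha}{2\alpha+1}}
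\]
is Pinsker's constant. It is attained by a Pinsker filter whose weights depend on the amplitude of each observed coefficient as well as on its index. Setting $p=2$ gives back the classical formula and the classical filter.

The closest earlier work is on distributed estimation. Averaging local estimators is first-order efficient in regular parametric models \citep{RN16}. It is rate optimal for suitably undersmoothed linear methods on Sobolev-type classes \citep{ZDW15,SZ19}. Since averaging reduces variance and leaves bias unchanged, our problem is also related to the bias--variance inequalities of \citet{DS23}, which cover sparse means in noise of known variance. None of these works gives the optimal rule or the exact risk on an inhomogeneous Besov class. For unrestricted estimators, the joint dependence of the rate on the grid and on the noise level is treated by \citet{DNP25}.

Section 2 contains the model, the lower bound, the estimator and the matching upper bound. Section 3 compares the optimal rule with the usual thresholding rules, and Section 4 works out an example. All proofs are in the Appendix.

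\section{Heteroscedastic model and exact minimax risk}

\subsection{Functional model}

We work in the coefficient domain, with the diagonal covariance structure of \citet{AS07} and \citet{GLP15}. Let $M=2^J$. Index an orthonormal wavelet basis by $l=2^j+k$, so that level $j\ge0$ is $\Lambda_j=\{2^j,\dots,2^{j+1}-1\}$. The baseline has coefficients $\beta=(\beta_l)_{l\ge1}$, and the $i$th curve is the vector $\dbf_i$ with entries
\begin{equation}\label{model}
d_{il}=\beta_l+M^{-1/2}\sigma_l\,\xi_{il},\qquad 1\le l<M,\quad 1\le i\le N .
\end{equation}
Thus empirical and theoretical coefficients of the baseline are identified, and all our statements concern model (\ref{model}). We leave out the single scaling coefficient, whose contribution $O(1/(MN))$ is negligible below.

The $\xi_{il}$ are independent copies of a symmetric variable $\xi$ of variance one, not necessarily Gaussian. The standard deviations are unknown and satisfy
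\begin{equation}\label{env}
0\le\sigma_l\le\bar\sigma_l .
\end{equation}
The envelope $(\bar\sigma_l)$ is known and takes values in a fixed interval $[c_0,C_0]\subset(0,\infty)$. The effect of a positive lower bound on the $\sigma_l$ is described in Theorem \ref{closed}.

\subsection{Minimax approach}

Fix $0<p<2$, $p\le q\le\infty$, $s\ge1/p$ and $L>0$, and put
\[
s'=s+\frac12-\frac1p\ge\frac12,\qquad \alpha=\frac{ps'}2,\qquad m=\frac{2s}{s'}>2 .
\]
We shall often use the identities $2\alpha+1=p(s+1/2)$ and $\alpha(m-2)=1-p/2$. Given weights with $2^j\le\omega_l\le l$ for $l\in\Lambda_j$, the Besov class is
\[
\F=\{\beta:\|\beta\|_{spq}\le L\},\qquad
\|\beta\|_{spq}^p=\Big\|\Big(\sum_{l\in\Lambda_j}\omega_l^{2\alpha}|\beta_l|^p\Big)_{j\ge0}\Big\|_{\ell_{q/p}} .
\]
All choices of weights give equivalent norms, and $\omega_l=2^j$ gives the usual class $\F(s,p,q,L)$. By the \emph{Pinsker case} we mean
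\[
q=p,\qquad \omega_l=l,\qquad \bar\sigma_l=\sigma,
\]
in which $\F=\{\sum_l l^{ps'}|\beta_l|^p\le L^p\}$.

A \emph{shrink-then-average estimator} is any estimator of the form
\[
\widehat\beta=\frac1N\sum_{i=1}^N T_i(\dbf_i),
\]
where the $T_i$ are measurable maps into $\ell_2$. They need not be equal, act coordinatewise, or actually shrink. They may depend on $N$, $M$, $\F$, the envelope, the law of $\xi$, and a random seed independent of the data. The maximal risk of $\widehat\beta$ is
\[
\R(\widehat\beta)=\sup_{\beta\in\F}\ \sup_{(\sigma_l)\text{ as in (\ref{env})}}\E\|\widehat\beta-\beta\|_2^2 ,
\]
and $\R_{N,M}$ denotes its infimum over all shrink-then-average estimators.

\subsection{Lower bound for the minimax risk}

Define the \emph{power shrinkage function}
\begin{equation}\label{power}
\delta^\star(x,\kappa)=\sign(x)\big(|x|-\kappa|x|^{p/2}\big)_+ ,\qquad\kappa\ge0,
\end{equation}
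and, for a vector $\kappa=(\kappa_l)_{l<M}$ of nonnegative numbers, the criterion
\begin{equation}\label{Gamma}
\Gamma(\kappa)=\sup_{\beta\in\F}\sum_{l<M}\kappa_l^2|\beta_l|^p
+\frac1N\sum_{l<M}\E\,\delta^\star\big(M^{-1/2}\bar\sigma_l\xi,\kappa_l\big)^2 .
\end{equation}
This function is convex, continuous and coercive. Let $\kappa^*$ be a minimizer and put $\Gamma_{N,M}=\Gamma(\kappa^*)$. We consider the regime
\begin{equation}\label{regime}
N\to\infty,\qquad N=o\big(M^{1/(2s')}\big),
\end{equation}
in which $N$ may grow arbitrarily slowly.

\begin{theorem}\label{lower}
Assume that $\E|\xi|^{m'}<\infty$, where $m'=m$ if $q=p$ and $m'>m$ if $q>p$. Under (\ref{regime}),
\[
\R_{N,M}\ge(1-o(1))\,\Gamma_{N,M},\qquad
\Gamma_{N,M}\asymp M^{-\frac{2s}{2s+1}}N^{-\frac{2s'}{2s+1}},
\]
and $M\,\Gamma_{N,M}\to\infty$.
\end{theorem}

In the least favourable configuration, a fraction of order $1/N$ of the relevant coefficients carries signal and no noise. The others carry no signal and the largest permitted noise. The signal values are themselves plausible noise values, so a single curve cannot tell the two kinds of coefficient apart. This is an extreme form of the first simulation design of \citet{GLP15}, where the additional variability is placed on the null coefficients.

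\subsection{Wavelet estimator of the baseline}

We apply (\ref{power}) to every coefficient of every curve:
\begin{equation}\label{est}
\widehat\beta^{\,\kappa}_l=\frac1N\sum_{i=1}^N\delta^\star(d_{il},\kappa_l)\quad(l<M),
\qquad \widehat\beta^{\,\kappa}_l=0\quad(l\ge M).
\end{equation}
With $\kappa=\lambda^{1-p/2}$ the rule reads $x\{1-(\lambda/|x|)^{1-p/2}\}_+$, so it has threshold $\lambda$. Above the threshold it shrinks more than soft thresholding does. Maps of the form $\sign(x)(|x|-\kappa|x|^{r})_+$ were used by \citet{Ch09} in compressed sensing, with $r\le0$ in order to reduce bias. Our exponent $r=p/2$ is on the other side of soft thresholding.

\subsection{Upper bound and closed form}

The upper bound is not asymptotic.

\begin{theorem}\label{upper}
For all $N$, $M$ and $\kappa$,
\[
\R(\widehat\beta^{\,\kappa})\le\big(1+2N^{-1/2}\big)\Gamma(\kappa)+2L^2M^{-2s'} .
\]
Hence, under the assumptions of Theorem \ref{lower},
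\[
\R_{N,M}\sim\R(\widehat\beta^{\,\kappa^*})\sim\Gamma_{N,M}.
\]
\end{theorem}

The inequality uses only the marginal laws of the coefficients of a curve. It therefore remains valid when these coefficients are correlated.

\begin{theorem}\label{closed}
Consider the Pinsker case under (\ref{regime}).
\begin{enumerate}
\item[(a)] If $\E|\xi|^m<\infty$, then $\R_{N,M}\sim Q_{N,M}$, with $Q_{N,M}$ as in (\ref{Q}). This risk is attained by (\ref{est}) with
\begin{equation}\label{kappa}
\kappa_l=l^\alpha\left(\frac{\alpha\;\E|M^{-1/2}\sigma\xi|^m}{(\alpha+1)(2\alpha+1)\,NL^p}\right)^{\frac{\alpha}{2\alpha+1}},
\end{equation}
and this choice satisfies $\Gamma(\kappa)\le Q_{N,M}$ for all $N$ and $M$.
\item[(b)] If $\E|\xi|^m=\infty$, then $M^{\frac{2s}{2s+1}}N^{\frac{2s'}{2s+1}}\R_{N,M}\to\infty$.
\item[(c)] Let $\xi$ be Gaussian, and replace (\ref{env}) by $\sigma_{\min}\le\sigma_l\le\sigma$ with a fixed $\sigma_{\min}<\sigma$. Then every limit point of $\R_{N,M}/Q_{N,M}$ lies between $(1-\sigma_{\min}^2/\sigma^2)^{2s/(2s+1)}$ and $1$.
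\end{enumerate}
\end{theorem}

The noise law thus matters through one moment only, even though the statistician knows the whole law. Part (c) covers the mixed effects model, in which a technical white noise is always present. It shows that (\ref{Q}) is nearly exact when this noise is small compared with the bound on the individual variability. Finally, (\ref{Q}) is of order $(MN^{s'/s})^{-2s/(2s+1)}$. So $N$ curves shrunk separately are worth about $N^{s'/s}$ curves averaged first.

\subsection{Very large samples}

Beyond the range (\ref{regime}), the coefficients that determine the risk are far below the noise level of one curve, and nonlinear processing stops helping. Let $\R^{\rm lin}_{N,M}$ be the minimax risk among the linear filters $\widehat\beta_l=c_lN^{-1}\sum_id_{il}$, with $\widehat\beta_l=0$ for $l\ge M$.

\begin{theorem}\label{linear}
Let $\xi$ be Gaussian and $N/M^{1/(2s')}\to\infty$. Then $\R_{N,M}\sim\R^{\rm lin}_{N,M}$. In the Pinsker case, if moreover $N=o(M^{2s'})$,
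\[
\R_{N,M}\sim C_{\rm P}(s')\,L^{\frac2{2s'+1}}\Big(\frac{\sigma^2}{MN}\Big)^{\frac{2s'}{2s'+1}} .
\]
\end{theorem}

The value of the linear risk is classical \citep{Pi80,DLM90}. The new statement is that no separate processing of the curves improves on it.

\section{Thresholding strategies}

\subsection{Shrinkage functions}

An efficient coordinatewise rule has to be close to (\ref{power}).

\begin{proposition}\label{unique}
Under the assumptions of Theorem \ref{lower}, let $\widehat\beta_l=N^{-1}\sum_if_l(d_{il})$ for $l<M$ and $\widehat\beta_l=0$ otherwise. The functions $f_l$ may depend on $N$ and $M$. If $\R(\widehat\beta)\sim\R_{N,M}$, then
\[
\frac1N\sum_{l<M}\E\Big[f_l\big(M^{-1/2}\bar\sigma_l\xi\big)
-\delta^\star\big(M^{-1/2}\bar\sigma_l\xi,\kappa_l^*\big)\Big]^2=o(\R_{N,M}).
\]
\end{proposition}

For the usual rules the loss can be computed. Let $\psi$ be an odd function such that, for $x>0$,
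\[
(x-1)_+\le\psi(x)\le x\one_{\{x>1\}}\qquad\text{and}\qquad \psi(x)/x\ \text{ is nondecreasing}.
\]
This covers soft and hard thresholding and the SCAD rule of \citet{AF01}. Let $\R^\psi_{N,M}$ be the minimax risk among the estimators of Proposition \ref{unique} with $f_l(x)=\lambda_l\psi(x/\lambda_l)$. The infimum is over all deterministic thresholds $\lambda_l>0$.

\begin{proposition}\label{shape}
In the Pinsker case with Gaussian noise, under (\ref{regime}),
\[
\frac{\R^\psi_{N,M}}{\R_{N,M}}\longrightarrow\Big(\frac{I_\psi}{I_\star}\Big)^{\frac{2s'}{2s+1}}>1,
\]
where
\[
I_\psi=(m-2)\int_1^\infty\frac{\psi(x)^2}{x^{m+1}}\,dx,\qquad
I_\star=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)} .
\]
\end{proposition}

One finds $I_\psi=2/\{m(m-1)\}$ for soft thresholding and $I_\psi=1$ for hard thresholding, with SCAD strictly in between. These three rules have the same worst-case bias, which comes from coefficients at the threshold. Reducing the bias of larger coefficients therefore only adds variance.

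\subsection{Choice of the threshold}

By H\"older's inequality, the first term of (\ref{Gamma}) equals
\begin{equation}\label{holder}
L^p\,\Big\|\Big(\max_{l\in\Lambda_j}\kappa_l^2\,\omega_l^{-2\alpha}\Big)_{j<J}\Big\|_{\ell_{(q/p)'}},
\end{equation}
where $(q/p)'$ is the conjugate exponent of $q/p$. The second term is nonincreasing in each $\kappa_l$. Hence $\kappa_l^*\omega_l^{-\alpha}$ may be taken constant on each level, and constant over all $l$ when $q=p$. For the usual dyadic norm, one threshold per level is thus optimal, however irregular the envelope may be. This contrasts with the thresholds proportional to local standard deviations that \citet{GLP15} use after averaging.

\section{A worked example}

Take $s=p=q=1$. This is the scale of the bump algebra, a standard model for spectra made of peaks. Then $s'=1/2$, $\alpha=1/4$ and $m=4$, and (\ref{regime}) reads $1\ll N\ll M$. In the Pinsker case the optimal rule subtracts a multiple of $l^{1/4}|x|^{1/2}$ from $|x|$, and
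\[
\R_{N,M}\sim\left(\frac{9\,\E\xi^4}{20}\cdot\frac{L^2\sigma^4}{M^2N}\right)^{1/3}.
\]
The risk is proportional to the cube root of the kurtosis of the noise. For Gaussian noise, Proposition \ref{shape} gives the following values.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Rule & Power & Soft & SCAD ($a=3.7$) & Hard\\ \hline
$I_\star$ or $I_\psi$ & $1/15$ & $1/6$ & $0.222$ & $1$\\
Limiting risk ratio & $1$ & $1.36$ & $1.49$ & $2.47$\\ \hline
\end{tabular}
\end{center}

We have not determined the exact constant for bounded $N$, for $N\asymp M^{1/(2s')}$, or for $q<p$. With a fixed positive lower bound on the variances, regime (\ref{regime}) is covered only by the two-sided estimate of Theorem \ref{closed}(c).

\begin{thebibliography}{99}\small
\bibitem[Amato and Sapatinas(2005)]{AS05} Amato, U. and T. Sapatinas (2005). Wavelet shrinkage approaches to baseline signal estimation from repeated noisy measurements. \emph{Adv. Appl. Stat.} 5, 21--50.
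\bibitem[Antoniadis and Fan(2001)]{AF01} Antoniadis, A. and J. Fan (2001). Regularization of wavelet approximations. \emph{J. Amer. Statist. Assoc.} 96, 939--955.
\bibitem[Antoniadis and Sapatinas(2007)]{AS07} Antoniadis, A. and T. Sapatinas (2007). Estimation and inference in functional mixed-effects models. \emph{Comput. Statist. Data Anal.} 51, 4793--4813.
\bibitem[Chapman and Robbins(1951)]{CR51} Chapman, D. G. and H. Robbins (1951). Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22, 581--586.
\bibitem[Chartrand(2009)]{Ch09} Chartrand, R. (2009). Fast algorithms for nonconvex compressive sensing: MRI reconstruction from very few data. \emph{IEEE Int. Symp. Biomedical Imaging}, 262--265.
\bibitem[Coombes et al.(2005)]{Co05} Coombes, K. R. et al. (2005). Improved peak detection and quantification of mass spectrometry data acquired from surface-enhanced laser desorption and ionization by denoising spectra with the undecimated discrete wavelet transform. \emph{Proteomics} 5, 4107--4117.
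\bibitem[Derumigny and Schmidt-Hieber(2023)]{DS23} Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51, 1510--1533.
\bibitem[DeVore et al.(2025)]{DNP25} DeVore, R., R. D. Nowak, R. Parhi, G. Petrova and J. W. Siegel (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.
\bibitem[Donoho and Johnstone(1998)]{DJ98} Donoho, D. L. and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 879--921.
\bibitem[Donoho et al.(1990)]{DLM90} Donoho, D. L., R. C. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.
\bibitem[Galtchouk and Pergamenchtchikov(2010)]{GP10} Galtchouk, L. and S. Pergamenchtchikov (2010). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. arXiv:1002.1537.
\bibitem[Giacofci et al.(2015)]{GLP15} Giacofci, M., S. Lambert-Lacroix and F. Picard (2015). Minimax wavelet estimation for multisample heteroscedastic non-parametric regression. arXiv:1511.04556.
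\bibitem[Morris et al.(2005)]{Mo05} Morris, J. S., K. R. Coombes, J. Koomen, K. A. Baggerly and R. Kobayashi (2005). Feature extraction and quantification for mass spectrometry in biomedical applications using the mean spectrum. \emph{Bioinformatics} 21, 1764--1775.
\bibitem[Pinsker(1980)]{Pi80} Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.
\bibitem[Rosenblatt and Nadler(2016)]{RN16} Rosenblatt, J. and B. Nadler (2016). On the optimality of averaging in distributed statistical learning. \emph{Inf. Inference} 5, 379--404.
\bibitem[Sion(1958)]{Si58} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\bibitem[Szab\'o and van Zanten(2019)]{SZ19} Szab\'o, B. and H. van Zanten (2019). An asymptotic analysis of distributed nonparametric methods. \emph{J. Mach. Learn. Res.} 20. arXiv:1711.03149.
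\bibitem[Zhang et al.(2015)]{ZDW15} Zhang, Y., J. Duchi and M. Wainwright (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{J. Mach. Learn. Res.} 16, 3299--3340.
\end{thebibliography}

\section{Appendix}

Throughout the proofs we multiply the data and $\beta$ by $\sqrt M$, and each $\kappa_l$ by $M^{(1-p/2)/2}$. All risks, as well as $\Gamma$ and $Q_{N,M}$, are then multiplied by $M$, and we keep the same symbols for them. The radius becomes $L_1=L\sqrt M$ and the largest noise at index $l$ becomes $\zeta_l=\bar\sigma_l\xi$. Define $n$ by
\begin{equation}\label{n}
n^{2\alpha+1}=NL_1^p,\qquad\text{so that}\qquad
\frac nN=L_1^pn^{-2\alpha}=L_1^{\frac2{2s+1}}N^{-\frac{2s'}{2s+1}} .
\end{equation}
Under (\ref{regime}) we have $n/N\to\infty$ and $n=o(M^{1/(2s')})=o(M)$. The set
\[
\T=\{(|\beta_l|^p)_{l<M}:\beta\in\F\}
\]
is compact, and it is convex because $q\ge p$. Decreasing a coordinate towards zero does not leave $\T$.

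Our general lower bounds are averages over priors that do not depend on the estimator. We may therefore condition on the seed and take the $T_i$ deterministic. Put $\bar T=N^{-1}\sum_iT_i$. The curves are independent and identically distributed, and $\Var\bar T_l(\dbf_1)\le N^{-1}\sum_i\Var T_{il}(\dbf_1)$. Hence, whenever the left side is finite,
\begin{equation}\label{bv}
\E(\widehat\beta_l-\beta_l)^2\ge\big(\E\bar T_l(\dbf_1)-\beta_l\big)^2+N^{-1}\Var\bar T_l(\dbf_1).
\end{equation}

We use the following case of the theorem of \citet{Si58}. For a continuous convex--concave function on a product of two finite-dimensional convex sets, one of them compact, the infimum and the supremum may be exchanged.

\subsection{Proof of Theorem \ref{lower} and Proposition \ref{unique}}

As in \citet{Pi80} and \citet{DJ98}, we use a product prior that satisfies the constraint on average, with some room to spare. The choice of the prior, and the computation of its Bayes risk, are specific to our problem.

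\begin{lemma}\label{prior}
Fix $K,B\ge1$ and $\eta\in(0,1)$. For $l<M$, let $w_l:\mathbb R\to[0,B]$ be measurable, with $w_l(x)=0$ if $|x|>B$ or $l>Kn$. Suppose that
\[
\big(N^{-1}\E[|\zeta_l|^pw_l(\zeta_l)]\big)_{l<M}\in(1-\eta)\T,
\]
and put $c_l=w_l/(1+w_l)$. Under (\ref{regime}), uniformly over shrink-then-average estimators,
\[
\R(\widehat\beta)\ge\frac{1-o(1)}N\sum_{l<M}\E[\zeta_l^2c_l(\zeta_l)] .
\]
For a coordinatewise estimator as in Proposition \ref{unique}, one may add $\E[f_l(\zeta_l)-\zeta_lc_l(\zeta_l)]^2$ to the $l$th term.
\end{lemma}

\begin{proof}
Let $F_l$ be the law of $\zeta_l$, and let $\pi_l=N^{-1}\E w_l(\zeta_l)\le B/N$. Take $N>B$. Draw the pairs $(\beta_l,\sigma_l)$, $l<M$, independently as follows. With probability $1-\pi_l$ the pair is $(0,\bar\sigma_l)$. Otherwise it is $(x,0)$, where $x$ is distributed according to the measure $N^{-1}w_l(x)F_l(dx)$, of total mass $\pi_l$. Set $\beta_l=0$ for $l\ge M$.

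Let $S_j=\sum_{l\in\Lambda_j}\omega_l^{2\alpha}|\beta_l|^p$. By assumption $\|(\E S_j)\|_{\ell_{q/p}}\le(1-\eta)L_1^p$. Moreover $S_j=0$ if $2^j>Kn$, and
\[
\Var S_j\le2^j\,2^{4\alpha(j+1)}B^{2p+1}/N .
\]
Therefore
\[
\E\sum_j|S_j-\E S_j|=O\big(n^{2\alpha+1/2}N^{-1/2}\big)=O\big(L_1^p\sqrt{N/n}\big)=o(L_1^p),
\]
and $\|\beta\|_{spq}^p\le(1-\eta/2)L_1^p$ with probability tending to one.

Let $A_l$ be the event that this last inequality holds after $\beta_l$ is replaced by zero. It does not involve the $l$th pair, and $\min_l\Prob(A_l)\to1$. One coordinate adds at most $(Kn)^{2\alpha}B^p=o(L_1^p)$ to $\|\beta\|^p_{spq}$. So eventually each $A_l$ implies $\beta\in\F$, and
\begin{equation}\label{room}
\R(\widehat\beta)\ge\E\big[\one_{\{\beta\in\F\}}\|\widehat\beta-\beta\|_2^2\big]
\ge\sum_{l<M}\E\big[\one_{A_l}(\widehat\beta_l-\beta_l)^2\big].
\end{equation}

Fix $l$ and condition on all the other pairs. We may assume that the conditional risk of $\widehat\beta_l$ is finite. Let $f(x)$ be the expectation of $\bar T_l(\dbf_1)$ when its $l$th argument is frozen at $x$; it is defined $F_l$-almost everywhere. If the $l$th pair is $(0,\bar\sigma_l)$, then (\ref{bv}) and Jensen's inequality bound the risk below by $N^{-1}\E\bar T_l^2\ge N^{-1}\E f(\zeta_l)^2$. If the pair is $(x,0)$, the risk is at least $(f(x)-x)^2$. The conditional risk is thus at least
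\[
\frac{1-B/N}{N}\int\big\{f(x)^2+w_l(x)(f(x)-x)^2\big\}F_l(dx).
\]
The integrand equals $x^2c_l(x)+(1+w_l(x))(f(x)-xc_l(x))^2$. For a coordinatewise estimator $f=f_l$. Substituting in (\ref{room}) proves both claims.
\end{proof}

\paragraph{Dual form of the criterion.}
Put $v_l(\kappa)=\E\delta^\star(\zeta_l,\kappa)^2$. The function
\[
(\kappa,t)\mapsto\sum_{l<M}\{\kappa_l^2t_l+v_l(\kappa_l)/N\}
\]
is convex in $\kappa$ and affine in $t\in\T$. By Sion's theorem it has a saddle point $(\kappa^*,t^*)$. Thus $\Gamma_{N,M}=\sum_lr_l(t_l^*)$, where
\[
r_l(t)=\inf_{\kappa\ge0}\{\kappa^2t+v_l(\kappa)/N\}\le C_0^2/N,
\]
and the infimum defining $r_l(t_l^*)$ is attained at $\kappa_l^*$. We have
\[
v_l'(\kappa)=-2\,\E\big[|\zeta_l|^{p/2}|\delta^\star(\zeta_l,\kappa)|\big],
\]
which is negative at zero. Hence $\kappa_l^*>0$ and $2N\kappa_l^*t_l^*+v_l'(\kappa_l^*)=0$. Define
\[
w_l^*(x)=\big(|x|^{1-p/2}/\kappa_l^*-1\big)_+,\qquad c_l^*=w_l^*/(1+w_l^*).
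\]
Writing $\delta^\star$ for $\delta^\star(x,\kappa_l^*)$, one checks that
\[
xc_l^*(x)=\delta^\star,\qquad
\kappa_l^*|x|^pw_l^*(x)=|x|^{p/2}|\delta^\star|,\qquad
x^2c_l^*(x)=(\delta^\star)^2+(\kappa_l^*)^2|x|^pw_l^*(x).
\]
Taking expectations gives
\begin{equation}\label{dual}
t_l^*=N^{-1}\E[|\zeta_l|^pw_l^*(\zeta_l)],\qquad
r_l(t_l^*)=N^{-1}\E[\zeta_l^2c_l^*(\zeta_l)] .
\end{equation}

\paragraph{Order of magnitude.}
By (\ref{n}), the vector $t_l=N^{-1}\one_{\{l\le n\}}$ belongs to $\T$. Since $\bar\sigma_l\ge c_0$, the numbers $Nr_l(1/N)$ are bounded away from zero. Hence $\Gamma_{N,M}\ge cn/N$ for some $c>0$.

Let $\alpha'=(1-p/2)/(m'-2)$. There is a constant $C$ such that, for all $t\in\T$,
\[
\sum_{l>n}(l/n)^{2\alpha'}t_l\le CL_1^pn^{-2\alpha}=Cn/N .
\]
If $q=p$, then $\alpha'=\alpha$ and this follows directly from the constraint. If $q>p$, then $\alpha'<\alpha$, and one sums a geometric series over the levels.

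Now take $\kappa_l=(l/(An))^{\alpha'}$ with $A\ge1$. Then $\delta^\star(x,\kappa_l)$ vanishes unless $l<An|x|^{m'-2}$. With $\bar\zeta=C_0\xi$ and $K\ge1$, it follows that
\[
\sum_{l>Kn}r_l(t_l^*)\le\frac nN\Big\{CA^{-2\alpha'}
+A\,\E\big[|\bar\zeta|^{m'}\one_{\{A|\bar\zeta|^{m'-2}>K\}}\big]\Big\}.
\]
Together with $r_l\le C_0^2/N$, this shows that $\Gamma_{N,M}\asymp n/N\to\infty$. In the original units these are the two assertions on $\Gamma_{N,M}$. Given $\eta\in(0,1/4)$, we can also choose $A$ and then $K$, independently of $N$ and $M$, so that the last display is at most $\eta\Gamma_{N,M}$.

\paragraph{Truncation.}
Choose a constant $B\ge1/\eta$ such that $K\,\E[\bar\zeta^2\one_{\{|\bar\zeta|>B\}}]\le c\eta$, and set
\[
w_l(x)=(1-\eta)\min\{w_l^*(x),B\}\,\one_{\{|x|\le B,\ l\le Kn\}} .
\]
By (\ref{dual}) these functions satisfy the assumptions of Lemma \ref{prior}. We have $c_l\le c_l^*$ everywhere, and $c_l(x)\ge(1-\eta)^2c_l^*(x)$ when $|x|\le B$ and $l\le Kn$. Therefore
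\begin{equation}\label{trunc}
\frac1N\sum_{l<M}\E\big[\zeta_l^2(c_l^*-c_l)(\zeta_l)\big]\le4\eta\,\Gamma_{N,M}.
\end{equation}
Lemma \ref{prior} and (\ref{dual}) give $\R_{N,M}\ge(1-4\eta-o(1))\Gamma_{N,M}$. As $\eta$ is arbitrary, Theorem \ref{lower} follows.

For Proposition \ref{unique}, Theorem \ref{upper} gives $\R(\widehat\beta)\sim\Gamma_{N,M}$. The second claim of the lemma then yields
\[
\frac1N\sum_{l<M}\E[f_l(\zeta_l)-\zeta_lc_l(\zeta_l)]^2\le(4\eta+o(1))\Gamma_{N,M}.
\]
Since $(c_l^*-c_l)^2\le c_l^*-c_l$, inequality (\ref{trunc}) lets us replace $c_l$ by $c_l^*$ here, with $16\eta$ in place of $4\eta$. Let $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{upper}}

\begin{lemma}\label{concave}
Let $g$ be odd, and concave and nondecreasing on $[0,\infty)$. Put $\delta(x)=x-g(x)$. For every symmetric $\zeta$ of finite variance and every real $\theta$,
\[
|\E\delta(\theta+\zeta)-\theta|\le g(|\theta|),\qquad
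\sd\delta(\theta+\zeta)\le\{\E\delta(\zeta)^2\}^{1/2}+g(|\theta|).
\]
\end{lemma}

\begin{proof}
For all real $u$ and all $h\ge0$,
\[
0\le g(u+h)-g(u)\le2g(h/2).
\]
This follows from subadditivity if $u$ and $u+h$ have the same sign. Otherwise the difference is $g(u+h)+g(-u)$, and it follows from concavity.

Take $\theta\ge0$. By symmetry,
\[
2\,\E g(\theta+\zeta)=\E[g(\zeta+\theta)-g(\zeta-\theta)]\in[0,2g(\theta)],
\]
which is the first claim. Next, $\delta(\theta+\zeta)=\theta+\delta(\zeta)-\Delta$ with $\Delta=g(\zeta+\theta)-g(\zeta)$. Since $\Delta\in[0,2g(\theta)]$, its standard deviation is at most $g(\theta)$.
\end{proof}

Apply the lemma with $g(x)=\min(x,\kappa_lx^{p/2})$ for $x\ge0$, so that $\delta=\delta^\star(\cdot,\kappa_l)$. As $|\delta^\star|$ is nondecreasing in $|x|$, we have $\E\delta(\sigma_l\xi)^2\le v_l(\kappa_l)$. With $b=\kappa_l|\beta_l|^{p/2}$ and $v=v_l(\kappa_l)$,
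\[
\E(\widehat\beta^{\,\kappa}_l-\beta_l)^2\le b^2+N^{-1}(\sqrt v+b)^2\le(1+2N^{-1/2})(b^2+v/N).
\]
Summing over $l<M$ gives the first term of the bound. Since $p<2$ and $s'\ge1/2$, the unobserved levels contribute at most $L_1^2\sum_{j\ge J}2^{-2js'}\le2L_1^2M^{-2s'}$. In the present units this is bounded, whereas $\Gamma_{N,M}\to\infty$. The equivalence now follows from Theorem \ref{lower}. \qed

\subsection{Proof of Theorem \ref{closed}}

We need an elementary fact. Suppose that nonnegative nondecreasing functions $\Phi$ on $(0,\infty)$ converge pointwise to $y\mapsto Ay$, with $A>0$. Then
\begin{equation}\label{min}
\inf_{y>0}\{y^{-2\alpha}+\Phi(y)\}\longrightarrow\min_{y>0}\{y^{-2\alpha}+Ay\}
=(2\alpha+1)\Big(\frac A{2\alpha}\Big)^{\frac{2\alpha}{2\alpha+1}} .
\end{equation}
Indeed, monotonicity makes the convergence locally uniform and excludes large $y$, while the first term excludes small $y$.

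(a) Write $\zeta=\sigma\xi$. By (\ref{holder}) it suffices to minimize $\Gamma$ over the vectors $\kappa_l=(l/(yn))^\alpha$, $y>0$. For these,
\[
\frac Nn\,\Gamma(\kappa)=y^{-2\alpha}+\Phi(y),\qquad
\Phi(y)=\frac1n\,\E\bigg[\zeta^2\sum_{l<M}\Big(1-\Big(\frac l{yn|\zeta|^{m-2}}\Big)^{\alpha}\Big)_+^2\bigg].
\]
The summand is nonincreasing in $l$, and $\int_0^1(1-z^\alpha)^2dz=I_\star$. Hence $\Phi(y)\le Ay$ with $A=I_\star\E|\zeta|^m$, for all $N$ and $M$. Since $n\to\infty$ and $M/n\to\infty$, dominated convergence gives $\Phi(y)\to Ay$. By (\ref{min}) and (\ref{n}),
\[
\Gamma_{N,M}\sim\frac nN\,C_{\rm P}(\alpha)\,(\E|\zeta|^m)^{\frac{2\alpha}{2\alpha+1}}=Q_{N,M}.
\]
The choice $y=(2\alpha/A)^{1/(2\alpha+1)}$ gives $\Gamma(\kappa)\le Q_{N,M}$, and in the original units it is (\ref{kappa}). Theorem \ref{upper} concludes.

(b) Fix a large $B$. Put $\mu_B=\E[|\zeta|^m\one_{\{|\zeta|\le B\}}]$, $y=\mu_B^{-1/(2\alpha+1)}$ and
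\[
w_l(x)=\tfrac12\,\one_{\{|x|\le B,\ l\le yn|x|^{m-2}\}} .
\]
Since $p+(m-2)(2\alpha+1)=m$,
\[
\frac1N\sum_ll^{2\alpha}\E[|\zeta|^pw_l(\zeta)]\le\frac{(yn)^{2\alpha+1}\mu_B}{2N}=\frac{L_1^p}2 .
\]
Lemma \ref{prior} needs no moment beyond the variance. It gives
\[
\R_{N,M}\ge(1-o(1))\,\frac{yn\mu_B-\sigma^2}{3N}.
\]
Thus $\liminf(N/n)\R_{N,M}\ge\frac13\mu_B^{2\alpha/(2\alpha+1)}$, which tends to infinity with $B$.

(c) The upper bound follows from (a). For the lower bound, start from data satisfying (\ref{env}) with envelope $(\sigma^2-\sigma_{\min}^2)^{1/2}$. Add independent $\mathcal N(0,\sigma_{\min}^2)$ variables to all entries. The result follows the model of (c). A shrink-then-average estimator for that model thereby becomes a randomized one for the initial data, and (a) applies. \qed

\subsection{Proof of Theorem \ref{linear}}

Linear filters are shrink-then-average estimators, so only the lower bound needs proof. We take $\sigma_l=\bar\sigma_l$. The main step is a $\chi^2$ bound on a change of expectation, in the manner of \citet{CR51} and \citet{DS23}.

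For a finitely supported prior $\nu$ on $\F$, put $\tau_l=\E_\nu\beta_l^2$. Sion's theorem, applied to filters in $[0,1]^{M-1}$, gives
\begin{equation}\label{lin}
\R^{\rm lin}_{N,M}=\sup_\nu\Big\{\sum_{l<M}\frac{\tau_l}{1+N\tau_l/\bar\sigma_l^2}+\sum_{l\ge M}\tau_l\Big\}.
\end{equation}
We may assume that $\nu$ is invariant under all sign changes.

Let $n_1=(NL_1^2)^{1/(2s'+1)}$. A single coefficient of size $L_1n_1^{-s'}$, placed uniformly among the indices $l\le n_1$, shows that $\R^{\rm lin}_{N,M}\ge cn_1/N$. By assumption $n_1/L_1^{1/s'}\to\infty$, so we can choose $l_0$ with $L_1^{1/s'}\ll l_0\ll n_1$. Set $\beta_l=0$ for $l<\min(l_0,M)$. This lowers the expression in (\ref{lin}) by at most $C_0^2l_0/N=o(\R^{\rm lin}_{N,M})$. On the support of the modified prior,
\[
\sum_{l<M}\beta_l^2/\bar\sigma_l^2\le\rho:=CL_1^2l_0^{-2s'}\to0 .
\]

Let $Z_\beta$ be the likelihood ratio of one curve with respect to $\beta=0$, and let $\E_0$ denote expectation under $\beta=0$. Put $\bar Z=\E_\nu Z_\beta$ and $h_l=\E_\nu[\beta_lZ_\beta]$ for $l<M$. Sign invariance gives $\bar Z\ge e^{-\rho/2}$. Let $\beta'$ be an independent copy of $\beta$ and $x_k=\beta_k\beta_k'/\bar\sigma_k^2$, so that $\sum_{k<M}|x_k|\le\rho$. Then
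\[
\E_0h_l^2=\bar\sigma_l^2\,\E\Big[x_l\sinh x_l\prod_{k\ne l}\cosh x_k\Big]
\le e^\rho\,\tau_l^2/\bar\sigma_l^2 .
\]
By the Cauchy--Schwarz inequality, under the joint law of $\beta$ and $\dbf_1$,
\[
\E[\beta_l\bar T_l]=\E_0[h_l\bar T_l]
\le\big(\E_0[\bar Z\bar T_l^2]\;\E_0[h_l^2/\bar Z]\big)^{1/2}
\le e^\rho\frac{\tau_l}{\bar\sigma_l}\big(\E\bar T_l^2\big)^{1/2}.
\]
Let $b_l^2$ and $V_l$ be the $\nu$-averages of the squared bias and of the variance of $\bar T_l$, which we may assume finite. It follows that
\[
\tau_l\le\sqrt{\tau_l}\,b_l+e^\rho\frac{\tau_l}{\bar\sigma_l}\big(\sqrt{V_l}+b_l+\sqrt{\tau_l}\big).
\]
Since $\sqrt{\tau_l}/\bar\sigma_l\le\sqrt\rho$, we get, uniformly in $l$ and $\nu$,
\[
(1-o(1))\tau_l\le\sqrt{\tau_l}\,b_l+\frac{\tau_l}{\bar\sigma_l}\sqrt{V_l}
\le\Big(b_l^2+\frac{V_l}N\Big)^{1/2}\Big(\tau_l+\frac{N\tau_l^2}{\bar\sigma_l^2}\Big)^{1/2}.
\]
By (\ref{bv}), the Bayes risk at index $l<M$ is at least $1-o(1)$ times the $l$th term of (\ref{lin}). For $l\ge M$ it is at least $\tau_l$, by sign invariance. This proves $\R_{N,M}\sim\R^{\rm lin}_{N,M}$.

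In the Pinsker case the maximal squared bias of a filter is $L_1^2\sup_l(1-c_l)^2l^{-2s'}$, because $p<2$. Hence
\[
\R^{\rm lin}_{N,M}=\min_{0<u\le M}\Big\{L_1^2u^{-2s'}+\frac{\sigma^2}N\sum_l\big(1-(l/u)^{s'}\big)_+^2\Big\}.
\]
If $N=o(M^{2s'})$, then $n_1=o(M)$. Put $u=yn_1$ and use (\ref{min}) with $s'$ in place of $\alpha$ to obtain the stated formula. \qed

\subsection{Proof of Proposition \ref{shape}}

Write $\delta(x,\lambda)=\lambda\psi(x/\lambda)$ and $\zeta=\sigma\xi$. The modulus of $\delta$ is nondecreasing in $|x|$ and nonincreasing in $\lambda$. Put
\[
\lambda_l(y)=\big(l/(yn)\big)^{1/(m-2)},\qquad\text{so that}\qquad
\lambda_l(y)^{2-p}=\big(l/(yn)\big)^{2\alpha}.
\]
A change of variable gives
\begin{equation}\label{int}
\int_0^\infty\E\,\delta\big(\zeta,(z/y)^{1/(m-2)}\big)^2dz=Ay,\qquad A=I_\psi\E|\zeta|^m .
\end{equation}
We show that $(N/n)\R^\psi_{N,M}\to\min_y\{y^{-2\alpha}+Ay\}$. Comparison with the proof of Theorem \ref{closed}(a) then gives the limiting ratio. It exceeds one because $I_\star$ is the integral $I_\psi$ computed for $x-x^{p/2}$, and $0<x-x^{p/2}<x-1\le\psi(x)$ for $x>1$.

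\paragraph{Upper bound.}
Let $\theta\ge0$, $\varepsilon=\sigma_l\xi$ and $g(x)=x-\delta(x,\lambda)$. Then $0\le g(x)\le\min(x,\lambda)$ for $x\ge0$. If $\sigma_l>0$ and $\varphi$ is the density of $\varepsilon$,
\[
\E g(\theta+\varepsilon)=\int_0^\infty g(x)\{\varphi(x-\theta)-\varphi(x+\theta)\}\,dx,
\]
and the expression in braces is nonnegative. The absolute bias is thus at most that of soft thresholding, hence at most $\min(\theta,\lambda)$ by Lemma \ref{concave}. This bound is immediate if $\sigma_l=0$.

Next, for every $\eta\in(0,1)$,
\[
\sd\delta(\theta+\varepsilon,\lambda)\le\{\E\delta(\zeta,(1-\eta)\lambda)^2\}^{1/2}+2\eta^{-1}\min(\theta,\lambda).
\]
If $\theta>\eta\lambda$, this follows from Lemma \ref{concave}, since $\delta$ is within $\lambda$ of soft thresholding and dominates it in modulus. If $\theta\le\eta\lambda$, then $|\theta+\varepsilon|>\lambda$ implies $|\varepsilon|\ge(1-\eta)|\theta+\varepsilon|$. The monotonicity of $\psi(x)/x$ then gives $|\delta(\theta+\varepsilon,\lambda)|\le|\delta(\varepsilon,(1-\eta)\lambda)|+\theta$, which suffices.

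Take $\lambda_l=\lambda_l(y)$. On $\F$,
\[
\sum_l\min(|\beta_l|,\lambda_l)^2\le\sum_l\lambda_l^{2-p}|\beta_l|^p\le y^{-2\alpha}n/N .
\]
Argue as for Theorem \ref{upper}, and bound the sum of the variance terms by the integral (\ref{int}). This gives
\[
\limsup\frac Nn\,\R^\psi_{N,M}\le y^{-2\alpha}+(1-\eta)^{-(m-2)}Ay .
\]
Let $\eta\to0$ and minimize in $y$.

\paragraph{Lower bound.}
Take arbitrary thresholds and define $y_l$ by $\lambda_l=\lambda_l(y_l)$. Fix $K>1$ and let $W=\{l:n/K\le l\le Kn\}$. Let $S$ consist of the $\lceil n/\sqrt N\rceil$ indices of $W$ with the smallest $y_l$. Passing to a subsequence, assume that $\max_{l\in S}y_l\to y_0\in[0,\infty]$.

If $y_0<\infty$, fix $y_+>y_0$. Put $(\beta_l,\sigma_l)=(\lambda_l(y_+),0)$ at successive indices of $S$, for as long as $\beta$ stays in $\F$. Each such index uses a share of order $N/n=o(1)$ of the budget $L_1^p$, and $|S|N/n\to\infty$. So a share $1-o(1)$ of the budget is used. Eventually $\lambda_l\ge\lambda_l(y_+)$ on $S$, so these coefficients are estimated by zero. They contribute
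\[
\sum_l\beta_l^2=(y_+n)^{-2\alpha}\sum_ll^{2\alpha}|\beta_l|^p\sim y_+^{-2\alpha}\,n/N .
\]

Put $(\beta_l,\sigma_l)=(0,\sigma)$ at all other indices. If $y_0>0$, fix $y_-\in(0,y_0)$. Eventually $\lambda_l\le\lambda_l(y_-)$ on $W\setminus S$. Since $|S|=o(n)$, these indices contribute at least $(\Phi_K(y_-)-o(1))\,n/N$, where $\Phi_K(y)$ is the integral in (\ref{int}) restricted to $[1/K,K]$.

The function $\Phi_K$ is continuous and nondecreasing. Letting $y_\pm\to y_0$, we obtain in all cases
\[
\liminf\frac Nn\,\R^\psi_{N,M}\ge\inf_{y>0}\{y^{-2\alpha}+\Phi_K(y)\}.
\]
Finally let $K\to\infty$ and apply (\ref{min}). \qed

\end{document}
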